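\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb, mathtools, enumitem, xspace}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\decor}{\texttt{DecoR}\xspace}
\newcommand{\bfs}{\texttt{BFS}\xspace}
\newcommand{\torrent}{\texttt{Torrent}\xspace}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Gc}{G^{\mathsf{c}}}
\newcommand{\OP}{\mathcal{O}_{\mathbb{P}}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{setting}{Setting}

\title{A Short Proof of the Convergence Rates of DecoR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

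\begin{abstract}
A hidden confounder that occupies few frequencies acts as a set of outliers in the frequency domain. The method \decor of Schur and Peters exploits this by running a robust regression, either \bfs or \torrent, on the transformed data. We give a short, self-contained proof of their convergence rates for both variants. The proof measures the error only on the unconfounded observations that the algorithm retains. There, each algorithm satisfies a quadratic inequality in which the outliers do not appear, and a single chi-squared moment controls the noise for both. For \bfs, the argument also improves the exponent in the rate from $1/4$ to $1/2$ and allows any number of covariates. Like the original proof, ours starts from sparsity of the sampled confounder; an example shows that sparsity in continuous time cannot replace this when infinitely many frequencies are confounded.\\

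\noindent\textbf{KEYWORDS:}\\
\noindent Confounding, least trimmed squares, robust regression, time series
\end{abstract}

\section{Introduction and Related Work}

When two time series share an unobserved cause, regressing one on the other generally gives a biased estimate of the causal effect. Removing the bias requires some structure. \citet{schur2024} assume that the confounder is sparse in a known basis, so that it affects at most $c_n$ of the $n$ transformed observations. Their method, \decor, treats these observations as adversarial outliers and removes them with one of two algorithms. The first, \bfs, computes the least trimmed squares estimator \citep{rousseeuw1984} by exhaustive search. The second is the alternating scheme \torrent \citep{bhatia2015}. In terms of the noise level $\sigma_\eta$ and
\begin{equation*}
    \rho_n \coloneqq \sqrt{\frac{c_n\log(n/c_n)}{n}},
\end{equation*}
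their main results \citep[Theorems~3 and~4]{schur2024} bound the estimation error by $\OP(\sigma_\eta\rho_n^{1/2})$ for \bfs with one covariate and by $\OP(\sigma_\eta\rho_n)$ for \torrent.

The original proofs, which are the only ones known to us, first bound the norm of the outliers that survive trimming and then insert this bound into the least squares formula. For \bfs, this takes an explicit expansion of the residual sum of squares, an inequality with six error terms, three concentration bounds and an upper bound on the design. For \torrent, it takes a recursion between successive iterates, an argument that the last two active sets agree, and a second probabilistic analysis.

In this paper, we never estimate the outliers. We bound the prediction error on the retained inliers by a multiple of one noise functional $W$. This takes one comparison of losses for \bfs and one use of the normal equations for \torrent. The rest is common to both algorithms: a chi-squared moment bounds $W$, and a counting argument turns prediction error into estimation error. The result is the rate $\OP(\sigma_\eta\rho_n)$ for both algorithms in every dimension.

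The tools come from earlier work. Comparing losses and then bounding the noise over a union of subspaces is the standard analysis of $\ell_0$-constrained least squares \citep{raskutti2011, rigollet2023}. \citet{she2022} relate trimming to such a constraint and derive squared errors of order $d+c\log(en/c)$ for $d$ covariates and $c$ outliers. Our treatment of \bfs is an instance of this method. The descent property of \torrent is that of the concentration step of \citet{rousseeuw2006}, and exchanging retained outliers for discarded inliers is used by both \citet{bhatia2015} and \citet{schur2024}; see \citet{shen2019} and \citet{pensia2020} for related analyses. Closest to our treatment of \torrent is the work of \citet{awasthi2022}, who, following \citet{chen2022}, combine this exchange with the first-order condition in the direction of the error. They consider i.i.d.\ sub-Gaussian covariates and a sufficiently small fraction of outliers, and they bound the resulting terms by several resilience estimates. What we add is that, on the retained inliers, the design condition of Schur and Peters closes this argument directly, with the same $W$ that serves for \bfs.

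Section~\ref{sec:model} recalls the model. Section~\ref{sec:robust} states the bounds for the two algorithms, and Section~\ref{sec:decor} applies them to \decor. The whole proof of the main theorem is in Appendix~\ref{app:proofs}. Appendix~\ref{app:additional} contains two complements on the hypotheses, neither of which is used in that proof.

\section{Sparse Confounding}
\label{sec:model}

We write $[n]\coloneqq\{1,\dots,n\}$ and use $\norm{\cdot}$ for the Euclidean and the spectral norm.

\begin{setting}
\label{set:series}
    Fix $d\in\mathbb{N}$, $\beta\in\R^d$ and $T>0$. The processes $X$, with values in $\R^d$, and $U$, $\eta$, $Y$, with values in $\R$, satisfy
    \begin{equation*}
        Y_t = X_t^\top\beta+U_t+\eta_t, \qquad t\in[0,T].
    \end{equation*}
    The $\eta_t$ are i.i.d.\ $\mathcal{N}(0,\sigma_\eta^2)$ with $\sigma_\eta\geq0$, and $\eta$ is independent of $X$. The data are the values of $X$ and $Y$ at the times $Tj/n$, $j\in[n]$.
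\end{setting}

Let $\phi=(\phi_k)_{k\in\mathbb{N}}$ be a known orthonormal basis of $L^2([0,T])$. For a process $Z$, let $Z^n_\phi$ be the vector or matrix with rows $\frac1n\sum_{j=1}^n\phi_k(Tj/n)Z_{Tj/n}^\top$, $k\in[n]$. By linearity,
\begin{equation}
\label{eq:transformed}
    Y^n_\phi = X^n_\phi\beta+\eta^n_\phi+U^n_\phi .
\end{equation}
The \decor estimator $\hat\beta_n$ is the output of a robust regression of $Y^n_\phi$ on $X^n_\phi$.

\begin{assumption}[Sparse confounding]
\label{ass:sparse}
    There are a set $G\subseteq\mathbb{N}$ and known integers $c_n\geq1$ such that $G_n\coloneqq G\cap[n]$ has at most $c_n$ elements and, for all large $n$, the vector $U^n_\phi$ almost surely vanishes outside $G_n$.
\end{assumption}

The vanishing property is Equation~(2) of \citet{schur2024}, on which both of their proofs rest. They deduce it from an expansion $U_t=\sum_{k\in G}u_k\phi_k(t)$ and Assumption~\ref{ass:design}\ref{ass:orth} below. This is immediate for finite $G$, once $n\geq\max G$, and the hypotheses of their \bfs theorem force $G$ to be finite (Appendix~\ref{app:weak}). For infinite $G$, frequencies above $n$ can be aliased onto those below. The property must then be read as part of their model, because their \torrent theorem is false without it (Appendix~\ref{app:alias}).

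\section{Guarantees for Robust Regression}
\label{sec:robust}

Throughout this section, the sample size is fixed and the data are as follows.

\begin{setting}
\label{set:outlier}
    Let $1\leq c\leq n/2$ be an integer and let $G\subseteq[n]$ satisfy $|G|\leq c$. Let
    \begin{equation*}
        Y=X\beta+\epsilon+o,
    \end{equation*}
    where $X\in\R^{n\times d}$, $\beta\in\R^d$ and $\epsilon\in\R^n$ are arbitrary and $o\in\R^n$ vanishes on $\Gc\coloneqq[n]\setminus G$.
\end{setting}

For $S\subseteq[n]$, the subscript in $v_S$ or $X_S$ means that the rows outside $S$ are set to zero. Both algorithms choose among the sets in $\cU\coloneqq\{S\subseteq[n] : |S|=n-c\}$. We measure the noise by
\begin{equation}
\label{eq:W}
    W\coloneqq\max\big\{\ip{v}{\epsilon} \,:\, \norm{v}\leq1,\ v \text{ differs from some } Xh,\ h\in\R^d, \text{ in at most $2c$ entries}\big\}.
\end{equation}

\begin{lemma}
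\label{lem:noise}
    Suppose that $\epsilon\sim\mathcal{N}(0,\sigma^2I_n)$ conditionally on $X$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,
    \begin{equation*}
        W^2\leq4\sigma^2\big(d+4c\log(n/c)+\log(1/\delta)\big).
    \end{equation*}
\end{lemma}

See Appendix~\ref{app:noise} for the proof. The other results of this section are deterministic.

\subsection{Guarantees for \bfs}

\bfs fits least squares on each set in $\cU$ and keeps the best fit. It therefore finds a pair $(\hat\beta,S)$ that minimizes $\norm{(Y-Xb)_S}$ over $b\in\R^d$ and $S\in\cU$.

\begin{theorem}
\label{thm:bfs}
    In Setting~\ref{set:outlier}, every such pair satisfies $\norm{X_{S\setminus G}(\hat\beta-\beta)}\leq(1+\sqrt2)W$.
\end{theorem}

The proof is in Appendix~\ref{app:det}. It needs no condition on $X$.

\subsection{Guarantees for \torrent}

We use \torrent with threshold $n-c$ and with the stopping rule of \citet[Algorithm~3]{schur2024}. Start from $S_0\coloneqq[n]$ and $r^0\coloneqq Y$. In step $t\geq1$, let $b_t$ be the (minimum norm) least squares fit on $S_{t-1}$, put $r^t\coloneqq Y-Xb_t$, and let $S_t\in\cU$ minimize $\norm{r^t_{S}}$ over $S\in\cU$. The algorithm returns $\hat\beta\coloneqq b_t$ at the first $t$ with $\norm{r^t_{S_t}}\geq\norm{r^{t-1}_{S_{t-1}}}$. Only the following property of the output matters.

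\begin{lemma}
\label{lem:stop}
    \torrent stops, and there is a set $S\in\cU$ such that $r\coloneqq Y-X\hat\beta$ satisfies
    \begin{equation}
    \label{eq:stationary}
        X^\top r_S=0 \qquad\text{and}\qquad \norm{r_S}\leq\norm{r_I}\quad\text{for all } I\in\cU.
    \end{equation}
\end{lemma}

Let $V(I)$ be the symmetric difference of $I$ and $\Gc$. The design condition for \torrent is
\begin{equation}
\label{eq:cond}
    2\norm{X_{V(I)}}^2\leq\lmin(X_I^\top X_I)\qquad\text{for all } I\in\cU.
\end{equation}

\begin{theorem}
\label{thm:tor}
    In Setting~\ref{set:outlier}, suppose that \eqref{eq:cond} holds. Then every pair $(\hat\beta,S)\in\R^d\times\cU$ with property~\eqref{eq:stationary} satisfies $\norm{X_{S\setminus G}(\hat\beta-\beta)}\leq4W$.
\end{theorem}

The proofs are in Appendices~\ref{app:stop} and~\ref{app:det}. \citet{schur2024} assume the strict form of~\eqref{eq:cond}, namely $\kappa\coloneqq\max_{I\in\cU}\norm{X_{V(I)}}/\lmin(X_I^\top X_I)^{1/2}<1/\sqrt2$. Their finite-sample bound contains the factor $(1-\sqrt2\kappa)^{-1}$, which this assumption does not keep bounded as $n$ grows. Theorem~\ref{thm:tor} has no such factor.

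\section{Guarantees for \decor}
\label{sec:decor}

We return to Setting~\ref{set:series}, with the conditions of \citet[Assumption~2]{schur2024} on the basis and the covariates.

\begin{assumption}
\label{ass:design}
    \begin{enumerate}[label=(\roman*)]
        \item\label{ass:orth} For each $n$, the matrix $\big(\phi_k(Tj/n)/\sqrt n\big)_{k,j\in[n]}$ is orthogonal.
        \item\label{ass:signal} For each $\delta>0$ there is a $\gamma>0$ such that, for all large $n$, some set $S_n'\subseteq[n]$ of size $2c_n+d$ has the following property. With probability at least $1-\delta$, every $D\subseteq S_n'$ of size $d$ satisfies
        \begin{equation}
        \label{eq:signal}
            \lmin\big((X^n_\phi)_D^\top(X^n_\phi)_D\big)\geq\gamma.
        \end{equation}
    \end{enumerate}
\end{assumption}

\begin{theorem}[Convergence of \decor]
\label{thm:main}
    In Setting~\ref{set:series}, let Assumptions~\ref{ass:sparse} and~\ref{ass:design} hold. Let \decor retain $n-c_n$ observations, and suppose that
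    \begin{enumerate}[label=(\alph*)]
        \item\label{case:bfs} it uses \bfs, or
        \item\label{case:tor} it uses \torrent, and \eqref{eq:cond} holds for $(X,G,c)=(X^n_\phi,G_n,c_n)$ with probability tending to one.
    \end{enumerate}
    Then
    \begin{equation*}
        \norm{\hat\beta_n-\beta}\in\OP\left(\sigma_\eta\sqrt{\frac{c_n\log(n/c_n)}{n}}\right).
    \end{equation*}
\end{theorem}

The proof is in Appendix~\ref{app:main}. For $\sigma_\eta=0$, the conclusion means that $\hat\beta_n=\beta$ with probability tending to one. Case~\ref{case:tor} gives Theorem~4 of \citet{schur2024}. Case~\ref{case:bfs} gives their Theorem~3, since $\rho_n\leq1$ and hence $\rho_n\leq\rho_n^{1/2}$. It does so without their requirements that $d=1$, that $U$ be independent of the noise, and that $X$ have bounded second moments.

In Assumption~\ref{ass:design}\ref{ass:signal}, one event covers all sets $D$. This is how the assumption is used in the original proof. Its wording there also admits a weaker reading, in which \eqref{eq:signal} has probability at least $1-\delta$ for each $D$ separately. Both original theorems hold under this reading too, and with a better rate.

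\begin{proposition}
\label{prop:weak}
    In Theorem~\ref{thm:main}, take the weaker reading of Assumption~\ref{ass:design}\ref{ass:signal}. In case~\ref{case:bfs}, restore the original hypothesis $\sup_t\E\norm{X_t}^2<\infty$. Then, in both cases,
    \begin{equation*}
        \norm{\hat\beta_n-\beta}\in\OP\big(\sigma_\eta\sqrt{\log(n/c_n)/n}\big).
    \end{equation*}
\end{proposition}

See Appendix~\ref{app:weak} for the proof. In particular, the original hypotheses imply consistency without the further condition $c_n\in o(n)$.

\section{Summary and Future Work}

Both convergence theorems for \decor follow from the bound $\norm{X_{S\setminus G}(\hat\beta-\beta)}\leq4W$. Since this bound is deterministic, other noise distributions require only a new estimate of $W$. Approximate sparsity is covered in the same way. If the vanishing property in Assumption~\ref{ass:sparse} fails, we may count $(U^n_\phi)_{[n]\setminus G_n}$ as noise, which adds at most its norm to $W$ and thus to the rate in Theorem~\ref{thm:main}. It would be useful to know for which bases and classes of smooth confounders the resulting rate is optimal.

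\begin{thebibliography}{11}

\bibitem[Awasthi et~al.(2022)]{awasthi2022}
P.~Awasthi, A.~Das, W.~Kong, and R.~Sen.
\newblock Trimmed maximum likelihood estimation for robust learning in generalized linear models.
\newblock \emph{Advances in Neural Information Processing Systems}, 35, 2022. arXiv:2206.04777.

\bibitem[Bhatia et~al.(2015)]{bhatia2015}
K.~Bhatia, P.~Jain, and P.~Kar.
\newblock Robust regression via hard thresholding.
\newblock \emph{Advances in Neural Information Processing Systems}, 28, 2015.

\bibitem[Chen et~al.(2022)]{chen2022}
S.~Chen, F.~Koehler, A.~Moitra, and M.~Yau.
\newblock Online and distribution-free robustness: Regression and contextual bandits with Huber contamination.
\newblock In \emph{62nd IEEE Symposium on Foundations of Computer Science}, 2022.

\bibitem[Pensia et~al.(2020)]{pensia2020}
A.~Pensia, V.~Jog, and P.-L. Loh.
\newblock Robust regression with covariate filtering: Heavy tails and adversarial contamination.
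\newblock arXiv:2009.12976, 2020.

\bibitem[Raskutti et~al.(2011)]{raskutti2011}
G.~Raskutti, M.~J. Wainwright, and B.~Yu.
\newblock Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls.
\newblock \emph{IEEE Transactions on Information Theory}, 57:6976--6994, 2011.

\bibitem[Rigollet and H\"utter(2023)]{rigollet2023}
P.~Rigollet and J.-C. H\"utter.
\newblock High-dimensional statistics.
\newblock Lecture notes, arXiv:2310.19244, 2023.

\bibitem[Rousseeuw(1984)]{rousseeuw1984}
P.~J. Rousseeuw.
\newblock Least median of squares regression.
\newblock \emph{Journal of the American Statistical Association}, 79:871--880, 1984.

\bibitem[Rousseeuw and Van~Driessen(2006)]{rousseeuw2006}
P.~J. Rousseeuw and K.~Van~Driessen.
\newblock Computing LTS regression for large data sets.
\newblock \emph{Data Mining and Knowledge Discovery}, 12:29--45, 2006.

\bibitem[Schur and Peters(2024)]{schur2024}
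F.~Schur and J.~Peters.
\newblock DecoR: Deconfounding time series with robust regression.
\newblock arXiv:2406.07005, 2024.

\bibitem[She et~al.(2022)]{she2022}
Y.~She, Z.~Wang, and J.~Shen.
\newblock Gaining outlier resistance with progressive quantiles: Fast algorithms and theoretical studies.
\newblock \emph{Journal of the American Statistical Association}, 117, 2022. arXiv:2112.08471.

\bibitem[Shen and Sanghavi(2019)]{shen2019}
Y.~Shen and S.~Sanghavi.
\newblock Iterative least trimmed squares for mixed linear regression.
\newblock arXiv:1902.03653, 2019.

\end{thebibliography}

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:noise}}
\label{app:noise}

We may assume $\sigma>0$. Let $P_B$ be the orthogonal projection onto the span of the columns of $X$ and the coordinate vectors indexed by $B\subseteq[n]$, so that $W=\max_{|B|=2c}\norm{P_B\epsilon}$. Given $X$, each $\norm{P_B\epsilon}^2/\sigma^2$ is chi-squared with at most $d+2c$ degrees of freedom. Since $\E\exp(\chi^2_m/4)=2^{m/2}$ and $e/\sqrt2\leq2\leq n/c$,
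\begin{equation*}
    \E\exp\Big(\frac{W^2}{4\sigma^2}\Big)\leq\binom{n}{2c}2^{c+d/2}\leq\Big(\frac{en}{\sqrt2\,c}\Big)^{2c}e^d\leq\Big(\frac nc\Big)^{4c}e^d.
\end{equation*}
Markov's inequality gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:stop}}
\label{app:stop}

The choices of $S_t$ and $b_t$ give $\norm{r^t_{S_t}}\leq\norm{r^t_{S_{t-1}}}\leq\norm{r^{t-1}_{S_{t-1}}}$. The left-hand side is determined by $S_{t-1}$ and so takes finitely many values. Hence the algorithm stops, and in its last step both inequalities are equalities. The normal equations of that step read $X^\top r_{S_{t-1}}=0$. If $t\geq2$, take $S=S_{t-1}$, which minimizes $\norm{r_I}$ over $I\in\cU$ by the first equality. If $t=1$, the first equality says that $r_{S_1}=r_{S_0}$, and we take $S=S_1$. \qed

\subsection{Proof of Theorem~\ref{thm:bfs} and Theorem~\ref{thm:tor}}
\label{app:det}

Put $z\coloneqq X(\hat\beta-\beta)$ and $r\coloneqq Y-X\hat\beta$, and split $S$ into
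\begin{equation*}
    J\coloneqq S\setminus G \qquad\text{and}\qquad H\coloneqq S\cap G.
\end{equation*}
We have to bound $\norm{z_J}$. As $|\Gc|\geq|S|$, there is a set $M\subseteq\Gc\setminus S$ with $|M|=|H|$. Then $J\cup M$ belongs to $\cU$ and contains no outliers, so $r=\epsilon-z$ on it. The vector $z_J$ differs from $z$ in at most $2c$ entries, and $\epsilon_M$ differs from $0$ in at most $c$ entries. Therefore, by~\eqref{eq:W},
\begin{equation}
\label{eq:useW}
    \ip{z_J}{\epsilon}\leq W\norm{z_J} \qquad\text{and}\qquad \norm{\epsilon_M}\leq W.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:bfs}]
    The pair $(\hat\beta,S)$ fits at least as well as $(\beta,J\cup M)$, so
    \begin{equation*}
        \norm{\epsilon_J-z_J}^2\leq\norm{r_S}^2\leq\norm{\epsilon_J}^2+\norm{\epsilon_M}^2.
    \end{equation*}
    Expanding and using~\eqref{eq:useW} gives $\norm{z_J}^2\leq2W\norm{z_J}+W^2$, that is, $\norm{z_J}\leq(1+\sqrt2)W$.
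\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tor}]
    The disjoint sets $H$ and $M$ lie in $V(S)$. By~\eqref{eq:cond}, $2\norm{z_{V(S)}}^2\leq\norm{z_S}^2\leq\norm{z_J}^2+\norm{z_{V(S)}}^2$, and hence
    \begin{equation}
    \label{eq:small}
        \norm{z_H}^2+\norm{z_M}^2\leq\norm{z_{V(S)}}^2\leq\norm{z_J}^2.
    \end{equation}
    The second part of~\eqref{eq:stationary}, with $I=J\cup M$, gives $\norm{r_H}\leq\norm{r_M}\leq W+\norm{z_M}$. The first part gives $\ip{z}{r_S}=0$, which is the equality in
    \begin{equation*}
        \norm{z_J}^2=\ip{z_J}{\epsilon}+\ip{z_H}{r_H}
        \leq W\norm{z_J}+\norm{z_H}\big(W+\norm{z_M}\big)
        \leq2W\norm{z_J}+\tfrac12\norm{z_J}^2.
    \end{equation*}
    The last step uses $\norm{z_H}\leq\norm{z_J}$ and $\norm{z_H}\norm{z_M}\leq\frac12\norm{z_J}^2$, both from~\eqref{eq:small}. Thus $\norm{z_J}\leq4W$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
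\label{app:main}

Fix $\delta\in(0,1)$, let $n$ be large, and take $\gamma$ and $S_n'$ from Assumption~\ref{ass:design}\ref{ass:signal}; in particular, $2c_n\leq n$. By Assumption~\ref{ass:sparse}, the model~\eqref{eq:transformed} is an instance of Setting~\ref{set:outlier} with $\epsilon=\eta^n_\phi$. By Assumption~\ref{ass:design}\ref{ass:orth}, this vector is $\mathcal{N}(0,\sigma_\eta^2I_n/n)$, and it is independent of $X^n_\phi$.

Let $S$ be the set found by \bfs or the set in Lemma~\ref{lem:stop}. Since $S\setminus G_n$ omits at most $2c_n$ indices, it contains $d$ elements of $S_n'$. Applying in turn~\eqref{eq:signal}, Theorem~\ref{thm:bfs} or~\ref{thm:tor}, and Lemma~\ref{lem:noise}, we obtain with probability at least $1-3\delta$
\begin{equation*}
    \sqrt\gamma\,\norm{\hat\beta_n-\beta}\leq\norm{(X^n_\phi)_{S\setminus G_n}(\hat\beta_n-\beta)}\leq4W
    \leq8\sigma_\eta\sqrt{\frac{d+4c_n\log(n/c_n)+\log(1/\delta)}{n}}.
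\end{equation*}
As $c_n\log(n/c_n)\geq\log2$, the right-hand side is at most $\sigma_\eta\rho_n$ times a constant that depends only on $d$ and~$\delta$. \qed

\section{Additional Results}
\label{app:additional}

\subsection{Proof of Proposition~\ref{prop:weak}}
\label{app:weak}

Let $\Gamma_n\coloneqq(X^n_\phi)^\top X^n_\phi$. Choose $\lfloor2c_n/d\rfloor+1$ disjoint subsets of $S_n'$ of size $d$. By Markov's inequality, with probability at least $1-2\delta$, at least half of them satisfy~\eqref{eq:signal}. Adding their Gram matrices gives
\begin{equation}
\label{eq:gram}
    \mathbb{P}\big[\lmin(\Gamma_n)\geq\gamma c_n/d\big]\geq1-2\delta.
\end{equation}

In case~\ref{case:bfs}, orthogonality gives $\E\operatorname{tr}\Gamma_n=\frac1n\sum_j\E\norm{X_{Tj/n}}^2\leq\sup_t\E\norm{X_t}^2$. So~\eqref{eq:gram} with $\delta=1/4$ shows that $c_n$ is bounded. (This uses no property of $U$, and $|G_n|\leq c_n$ then forces $G$ to be finite, as claimed in Section~\ref{sec:model}.) The number of sets $D$ is thus bounded, and a union bound turns the weaker reading into the stronger one. Theorem~\ref{thm:main} applies, and for bounded $c_n$ its rate is the one claimed.

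In case~\ref{case:tor}, we use the notation of Appendix~\ref{app:det} and work on the event~\eqref{eq:cond}. Choose $I\in\cU$ with $G\subseteq I$, which is possible because $|G|\leq n-c$. Then $G\subseteq V(I)$, so $2\norm{z_G}^2\leq\norm{z_I}^2\leq\norm{z}^2$. Since $\Gc\subseteq J\cup V(S)$, inequality~\eqref{eq:small} and Theorem~\ref{thm:tor} give
\begin{equation*}
    \lmin(\Gamma_n)\norm{\hat\beta_n-\beta}^2\leq\norm{z}^2\leq2\norm{z_{\Gc}}^2\leq4\norm{z_J}^2\leq64W^2.
\end{equation*}
The claim follows from~\eqref{eq:gram} and Lemma~\ref{lem:noise}. \qed

\subsection{Sparsity in Continuous Time Is Not Enough}
\label{app:alias}

We construct a continuous confounder that is spanned by $(\phi_k)_{k\in G}$ for an infinite $G$. All hypotheses of Theorem~\ref{thm:main}\ref{case:tor} hold, with strict inequality in~\eqref{eq:cond}, except that $U^n_\phi$ does not vanish outside $G_n$. The conclusion fails for every $\sigma_\eta\geq0$.

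Let $T=1$, let $(\nu_1,\nu_2,\dots)=(0,1,-1,2,-2,\dots)$, and take the Hartley basis $\phi_k(t)=\cos(2\pi\nu_kt)+\sin(2\pi\nu_kt)$. It satisfies Assumption~\ref{ass:design}\ref{ass:orth}, because $\phi_k(t)\phi_l(t)=\cos(2\pi(\nu_k-\nu_l)t)+\sin(2\pi(\nu_k+\nu_l)t)$ and $\nu_1,\dots,\nu_n$ are distinct modulo $n$. Put $m_j=20^j$, $a_j=2^{-j^3}$ and $p_0=0$, and choose primes $p_j>\max\{3p_{j-1},20^{j^4}\}$. Define
\begin{equation*}
    U_t=\sum_{j\geq1}a_j\sum_{k\leq m_j}\phi_{2(p_j+\nu_k)}(t),
    \qquad
    X_t=\begin{cases}
        \sum_{k\leq m_j}\phi_k(t) & \text{if } t=i/p_j \text{ with } i\in[p_j-1],\\
        4^q & \text{if } t=1/q \text{ with } q\in\mathbb{N}\setminus\{1,p_1,p_2,\dots\},\\
        0 & \text{otherwise.}
    \end{cases}
\end{equation*}
The series converges uniformly. Let $G$ be the set of basis indices that occur in it. Those of the $j$th block lie strictly between $p_j$ and $3p_j$, so we may take $c_n=m_j/10$ for $p_{j-1}<n\leq p_j$. Then $c_n=n^{o(1)}$.

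We check Assumption~\ref{ass:design}\ref{ass:signal}, with $S_n'=[2c_n+1]$, and condition~\eqref{eq:cond}, where $|V(I)|\leq2c_n$. If $n$ is none of the $p_j$, then $X_{1/n}=4^n$ and all other sampled values are at most $2^n$ in modulus. Hence $(X^n_\phi)_k=n^{-1}4^n(\phi_k(1/n)+o(1))$ uniformly in $k$. Both conditions follow for large $n$, since $\phi_k(1/n)\to1$ uniformly on $S_n'$, $|\phi_k|\leq\sqrt2$ and $\sum_{k\leq n}\phi_k(1/n)^2=n$. If $n=p_j$, then $(X^n_\phi)_k=\mathbf{1}\{k\leq m_j\}-m_j/n$. These entries tend to $1$ on $S_n'$, the left side of~\eqref{eq:cond} is at most $(0.4+o(1))m_j$, and the right side is at least $(0.9-o(1))m_j$.

Now let $n=p_j$. The transforms of the blocks of $U$ before the $j$th are supported in $G_n$. The $j$th block agrees with $a_j\sum_{k\leq m_j}\phi_k$ on the grid, so its transform is within $a_jm_j/\sqrt n$ of $a_jX^n_\phi$. The later blocks contribute a vector of norm at most $\sqrt2\sum_{l>j}a_lm_l$. Hence
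\begin{equation*}
    Y^n_\phi=X^n_\phi(\beta+a_j)+(\eta^n_\phi+\xi)+w,
\end{equation*}
where $w$ is supported in $G_n$ and $\norm{\xi}/a_j\to0$. Also $\rho_n/a_j\to0$, since $\rho_n=n^{-1/2+o(1)}$ and $a_j\geq n^{-1/j}$. Apply Theorem~\ref{thm:tor} with parameter $\beta+a_j$ and noise $\eta^n_\phi+\xi$. By Lemma~\ref{lem:noise}, $W/a_j\to0$ in probability, and so $(\hat\beta_n-\beta)/a_j\to1$ in probability. The error is therefore not in $\OP(\rho_n)$.

\end{document}
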